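# Curved Preferential Structures and Bayes-Optimal Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natural gradient descent on the unregularized squared loss is considered for a linear model with $N$ weights, drawn from a product prior, and $\delta N$ Gaussian examples. A Riemannian metric is constructed from the prior. It differs from the Euclidean metric by a term of rank one, costs $O(N)$ operations to apply, and has a condition number independent of $N$. The resulting algorithm is analysed globally. It strictly outperforms every product metric with bounded distortion, unless the lower bound for such metrics already equals the optimum for first order methods. Under a condition on the Fisher information of the smoothed prior it attains the Bayes risk in the limit of vanishing label noise. For a sparse form of the prior associated with the exponentiated gradient algorithm, about $k$ examples suffice to learn $k$ non-zero weights, whereas product metrics need about $2k\ln(N/k)$.

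**Keywords:** Natural gradient, preferential structure, implicit bias, non-convex regularization, approximate message passing

## 1. Introduction

The exponentiated gradient (EG) algorithm of Kivinen and Warmuth (1997) showed that the geometry of a gradient update determines which targets it learns quickly. Mahony and Williamson (2001) proposed to design that geometry from a prior. They called a Riemannian metric chosen for this purpose a *preferential structure*, followed its natural gradient (Amari, 1998), and associated diagonal product metrics with product priors. Their performance analysis was local. It left open whether a metric can convey as much about the prior as Bayes' rule does.

Later work exposed an obstacle. The gradient flow of a product metric is a mirror descent, so its limit minimizes a convex function over the weights that fit the data (Gunasekar et al., 2018). Convex penalties can be Bayes optimal for log-concave priors (Advani and Ganguli, 2016), but for other priors they generally fall short (Celentano and Montanari, 2022). Sparse and multimodal priors are of the second kind. Gunasekar et al. (2021) asked for useful metrics that do not arise from a convex potential.

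In this paper we construct metrics that overcome the obstacle. Each is induced on the graph of a function built from the prior. The algorithm stores only the weight vector, starts at a point independent of the data, and descends the plain squared loss. Theorem 6 bounds the error of its limit, and Corollary 7 transfers the bound to the stochastic geodesic update of Mahony and Williamson. Theorems 8 and 9 separate this error from that of product metrics and give a condition under which it is optimal.

The proof exhibits a continuous path of local minima of a non-convex penalty, from the ordinary gradient descent solution to the desired estimate. Following such paths is the idea of graduated non-convexity (Blake and Zisserman, 1987), which Sakata and Obuchi (2021) studied for sparse recovery by the replica method. We locate the minima with approximate message passing (AMP), and prove local convexity by conditioning on its iterates before applying a Gaussian comparison. That technique is due to Celentano (2024). Celentano et al. (2023) used it to prove local convergence of natural gradient descent on the TAP free energy of a linear model, from a point supplied by AMP. Here the objective contains no prior term, and AMP occurs only in the proof.

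Section 2 states the learning problem. Section 3 extracts a family of scalar functions from the prior, and Section 4 turns them into a metric. Section 5 contains the probabilistic analysis and Section 6 the convergence theorem. Comparisons are made in Section 7, and examples are given in Section 8.

## 2. Problem Formulation

In this section the data model and the algorithms are specified.

The inputs $x_1,\dots,x_n$ are the rows of an $n\times N$ matrix $X$ with independent $N(0,1/n)$ entries, and $n/N\to\delta\in(0,1)$. The outputs are $y=Xw_*$. The entries of $w_*$ are independent copies of a bounded, non-constant variable $W$, and are independent of $X$. After a translation of weight space we may assume $\mathbb EW=0$. Put $V=\mathbb EW^2$.

On both $\mathbb R^N$ and $\mathbb R^n$ we use the inner product $\langle u,v\rangle=u^Tv/N$. Norms $\|\cdot\|$, gradients and Hessians refer to it. Scalar functions and products of vectors act entrywise, $\mathbf 1$ is the vector of ones, and $\bar u=\langle\mathbf 1,u\rangle$. Constants $c,C>0$ do not depend on $N$. "With high probability" means with probability tending to one as $N\to\infty$.

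Let $\ell(w)=\|Xw-y\|$ and $\mathcal L=\ell^2/2$. A preferential structure is a smooth field $G_w$ of positive definite matrices. The associated learning algorithm draws an example $i$ uniformly at each step and follows a geodesic:

$$w_{j+1}=\exp_{w_j}\!\big(-s\,G_{w_j}^{-1}x_i(x_i^Tw_j-y_i)\big).\tag{1}$$

Its averaged equation is

$$\dot w=-G_w^{-1}\nabla\mathcal L(w).\tag{2}$$

Write $S=\{w:Xw=y\}$, let $P$ be the orthogonal projection onto $\ker X$, and let $\mathcal K=\ker X\cap\mathbf 1^\perp$. Two standard facts will be used throughout. First, with high probability the $n$ singular values of $X$, and of its restriction to $\mathbf 1^\perp$, lie in $[c,C]$. In particular $c\ell\le\|\nabla\mathcal L\|\le C\ell$. Second, $\langle u,Pv\rangle-(1-\delta)\langle u,v\rangle\to0$ for vectors of bounded norm independent of $X$.

## 3. Prior Knowledge and Denoisers

In this section the prior is summarized by a scalar estimation problem. For $t>0$ let $Y=W+\sqrt t\,Z$, where $Z$ is an independent standard normal variable. Let $p_t$ be the density of $Y$, and let $m(t)=\mathbb E\operatorname{Var}(W\mid Y)$.

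**Definition 1** *A* denoiser *is a non-decreasing Lipschitz function $\eta:\mathbb R\to\mathbb R$. It is a* contraction *if $\eta'\le1$. It is* useful *at level $t$ if*

$$\mathbb E\eta'(Y)=\delta,\qquad \mathbb E(\eta(Y)-W)^2<\delta t,\tag{3}$$

*and* stable *at level $t$ if*

$$\mathbb E\eta'(Y)^2<\delta,\qquad \mathbb E[\eta'(Y)\operatorname{Var}(W\mid Y)]<\delta t.\tag{4}$$

With the convention $\sup\emptyset=0$, define

$$\begin{aligned}
t_{\rm amp}&=\sup\{t:m(t)\ge\delta t\},\\
t_{\rm geo}&=\sup\{t:\text{no denoiser is both useful and stable at }t\},\\
t_{\rm cvx}&=\sup\{t:\text{no contraction is useful at }t\}.
\end{aligned}$$

The number $\delta t_{\rm amp}$ is the limiting error of Bayes AMP. No method that alternates a fixed number of multiplications by $X$ and $X^T$ with entrywise Lipschitz maps does better (Celentano et al., 2020). We shall see that $\delta t_{\rm cvx}$ is a lower bound for product metrics and that $\delta t_{\rm geo}$ is attainable.

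Contractions are the proximal maps of convex penalties. For a useful denoiser, the first part of (4) reads $\mathbb E[\eta'(1-\eta')]>0$, so it asks for convexity only on average.

The linear denoiser $r\mapsto\delta r$ is stable at every level. Its *slack*, meaning $\delta t-\mathbb E(\eta(Y)-W)^2$, is $\delta(1-\delta)(t-t_L)$, where $t_L=(1-\delta)V/\delta$. All three levels are therefore at most $t_L$.

**Lemma 2** *Let $t_{\rm geo}<t_1<t_L$. There are numbers $0<\kappa_1<\kappa_2$, a smooth increasing function $t=t(\kappa)$ on $[\kappa_1,\infty)$ with $t(\kappa_1)=t_1$, and functions $\eta_\kappa(r),b_\kappa(r)$ with the following properties. They are jointly smooth, and affine in $r$ on each side of a fixed bounded interval. Also $\eta_\kappa'>0$, and at level $t(\kappa)$*

$$\mathbb E\eta_\kappa(Y)=0,\qquad\mathbb E\eta_\kappa'(Y)=\delta,\qquad\mathbb E(\eta_\kappa(Y)-W)^2+\kappa^2=\delta t,\tag{5}$$

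$$\mathbb E\eta_\kappa'(Y)^2<\delta,\qquad\mathbb E[\eta_\kappa'(Y)(W-b_\kappa(Y))^2]<\delta t.\tag{6}$$

*For $\kappa\ge\kappa_2$ one has $\eta_\kappa(r)=b_\kappa(r)=\delta r$.*

**Proof** Take a useful and stable denoiser at a level in $[t_1,t_L]$. Approximate its derivative, boundedly and almost everywhere, by smooth positive functions that are constant near infinity. Then rescale to restore $\mathbb E\eta'=\delta$ and subtract the mean. A close enough approximation retains the strict inequalities, at that level and at nearby levels.

Conditions (3) and (4) are convex in $\eta$. A finite partition of unity therefore gives a smooth family $\hat\eta_t$ of centred, useful and stable denoisers on some interval $[t_1,t_L+2\beta]$, with slack at least $c$. Decrease $\beta$ until the linear slack is below $c$ on this interval.

Choose a smooth positive function $\kappa^2(t)$ with positive derivative that dominates the linear slack and equals it for $t\ge t_L+\beta$. For $t\le t_L+2\beta$, the slack of $(1-\theta)\delta r+\theta\hat\eta_t(r)$ is a concave quadratic in $\theta$. It is at most $\kappa^2$ at $0$ and exceeds $\kappa^2$ at $1$. Hence it equals $\kappa^2$ at a unique $\theta(t)\in[0,1)$, and this root is simple. Thus $\theta(t)$ is smooth, and it vanishes for $t\ge t_L+\beta$. This defines $\eta_\kappa$.

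By (4), the last inequality in (6) holds for $b(Y)=\mathbb E[W\mid Y]$, and so for a smooth compactly supported approximation. When $\eta_\kappa$ is linear it holds for $b=\eta_\kappa$. It is convex in $b$ and open in $\kappa$, so a second partition of unity gives $b_\kappa$. ■

## 4. A Preferential Structure Built from the Prior

In this section the metric is defined, up to parameters that are fixed in the proofs.

Define functions $\rho_\kappa$ and $\sigma_\kappa$ by

$$\rho_\kappa'(\eta_\kappa(r))=r-\eta_\kappa(r),\qquad\sigma_\kappa'(\eta_\kappa(r))=b_\kappa(r)-\eta_\kappa(r).$$

Choose the constants of integration so that $\mathbb E\rho_\kappa(\eta_\kappa(Y))=\mathbb E\sigma_\kappa(\eta_\kappa(Y))=0$. Note that $1+\rho_\kappa''=1/\eta_\kappa'$, so $\rho_\kappa$ is concave wherever $\eta_\kappa'>1$. Extend both families smoothly to $\kappa<\kappa_1$, by starting the construction slightly below $t_1$ and then freezing the index.

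The average $\bar w$ of the weights selects the member of the family in use. For a constant $A$ and smooth scalar functions $f$ and $\Theta$, put

$$Q(w)=\frac1N\sum_i\rho_{\bar w}(w^i-\bar w)+\frac A2\Big(\frac1N\sum_i\sigma_{\bar w}(w^i-\bar w)\Big)^2,\qquad R(w)=Q(w)+f(\bar w).\tag{7}$$

The preferential structure is the metric induced on the graph of $U=\Theta\circ R$:

$$\boxed{G_wv=v+\langle\nabla U,v\rangle\nabla U,\qquad G_w^{-1}v=v-\frac{\langle\nabla U,v\rangle}{1+\|\nabla U\|^2}\nabla U.}\tag{8}$$

Applying $G_w^{-1}$ takes $O(N)$ arithmetic operations and evaluations of fixed scalar functions.

For large $|u|$ the functions $\rho_\kappa(u)$ and $\sigma_\kappa(u)$ are quadratic in $u$, with coefficients smooth in $\kappa$. It follows that the gradients and Hessians of $Q$, $R$ and $U$ are bounded on bounded sets, uniformly in $N$.

The ramp $\Theta$ will vanish for negative arguments and then rise steeply. Thus (2) is ordinary gradient descent until it reaches the hypersurface $R=0$, after which it slides along that hypersurface. The function $f$ keeps the trajectory from fitting the data until $\bar w$ has fallen almost to $\kappa_1$.

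We fix

$$\kappa_0=\kappa_2+\sqrt V+1,\qquad\mathcal I=[\kappa_1,\kappa_0+1],\qquad w_0=a\mathbf 1,\quad a=\frac{\kappa_0}{1-\delta}.$$

## 5. A Valley in the Set of Solutions

In this section it is shown that $Q$ has a non-degenerate approximate minimum on each slice $S\cap\{\bar w=\kappa\}$, $\kappa\in\mathcal I$, and that these points form a continuous curve.

### 5.1 Locating the Valley

Fix $\kappa\in\mathcal I$ and drop it from the notation. Let $r_{-1}=w_*+\sqrt t\,\zeta$, where $\zeta$ is an independent standard normal vector, and let $z_{-1}=0$. For $k\ge0$ set

$$u_k=\eta(r_{k-1})+\kappa\mathbf 1,\qquad z_k=y-Xu_k+z_{k-1},\qquad r_k=u_k+X^Tz_k.\tag{9}$$

With $e_k=w_*-u_k$ and $\xi_k=r_k-w_*$ this reads

$$Xe_k=z_k-z_{k-1},\qquad X^Tz_k=\xi_k+e_k.\tag{10}$$

This is an AMP iteration with Onsager coefficient $\mathbb E\eta'/\delta=1$. We use the state evolution theorem in the following form (Bayati and Montanari, 2011; Javanmard and Montanari, 2013; Berthier et al., 2020).

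For fixed $k$, the empirical law of the entries of $(w_*,\xi_{-1},\dots,\xi_k)$ converges in probability, together with its second moments, to the law of $(W,\Xi_{-1},\dots,\Xi_k)$. The $\Xi_j$ are centred, jointly normal and independent of $W$. The variable $\Xi_{-1}$ is independent of the others, and for $j,l\ge0$

$$\mathbb E\,\Xi_j\Xi_l=\delta^{-1}\mathbb E\,E_jE_l,\qquad E_j=W-\eta(W+\Xi_{j-1})-\kappa.\tag{11}$$

Two runs that share $X$, $w_*$ and $\zeta$ converge jointly at each step, with the covariance between runs given by the same rule.

By (5), every $\Xi_j$ has variance $t$. The $E_j$ are linearly independent, by induction on $j$, because $\eta$ is strictly increasing.

Below, $o_k$ denotes a quantity whose size is, with high probability for each fixed $k$, bounded by a number that tends to zero as $k\to\infty$. Put

$$q=\max_{\kappa\in\mathcal I}\mathbb E\eta_\kappa'(Y)^2/\delta<1.$$

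**Lemma 3** *At $u=u_{k+1}$, the quantities*

$$\|u-u_k\|,\quad\ell(u),\quad\bar u-\kappa,\quad\|u-w_*\|^2-\delta t,\quad Q(u),\quad\|P\nabla Q(u)\|$$

*are all $o_k$. The component of $\nabla Q(u)$ orthogonal to $\mathbf 1$ has norm at least $(1-\delta)\sqrt t-o_k$. The points $u$ obtained from $\kappa$ and $\kappa'$ are within $C|\kappa-\kappa'|+o_k$ of each other.*

**Proof** Let $Z,Z'$ be jointly normal standard variables, independent of $W$, with correlation $\varsigma$. Expand in Hermite polynomials conditionally on $W$, and use $1-\varsigma^j\le j(1-\varsigma)$. This gives

$$\mathbb E\big(\eta(W+\sqrt tZ)-\eta(W+\sqrt tZ')\big)^2\le q\delta t\,\mathbb E(Z-Z')^2.\tag{12}$$

By (11), $\mathbb E(\Xi_{k+1}-\Xi_k)^2\le q\,\mathbb E(\Xi_k-\Xi_{k-1})^2$. Successive differences of $\xi_k$ and of $e_k$ are therefore $o_k$. By (10) the same is true of $z_k$, and so $\ell(u)=o_k$.

For two runs, let $d_k$ be the $L^2$ distance between their standardized variables $\Xi_k/\sqrt t$. Then $d_{-1}=0$, and (11) and (12) give $d_{k+1}\le\sqrt q\,d_k+C|\kappa-\kappa'|$. This proves the last assertion.

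The assertions about $\bar u$, $\|u-w_*\|$ and $Q(u)$ follow from (5) and the normalization of $\rho$ and $\sigma$.

It remains to treat the gradient. Write $H=\eta_\kappa(Y)$. Since $\mathbb E\rho'(H)=\mathbb E(Y-H)=0$, differentiation of (7) gives

$$\nabla Q(u)=r_k-\eta(r_k)+\mathbb E[\partial_\kappa\rho(H)]\mathbf 1+o_k=X^Tz_k+\big(\kappa+\mathbb E\,\partial_\kappa\rho(H)\big)\mathbf 1+o_k.\tag{13}$$

Differentiate the three identities $\mathbb E\rho_\kappa(H)=0$, $\mathbb E(H-W)^2=\delta t-\kappa^2$ and $\mathbb EZH=\delta\sqrt t$ with respect to $\kappa$, denoting the derivative by a dot. One obtains

$$\mathbb E\,\partial_\kappa\rho(H)=\mathbb E[(H-W)\dot H]-\sqrt t\,\mathbb E[Z\dot H]=\Big(\frac{\delta\dot t}2-\kappa\Big)-\frac{\delta\dot t}2=-\kappa.$$

Hence $P\nabla Q(u)=o_k$. The lower bound follows from the first form of (13), since $\mathbb E(Y-H)^2\ge(\mathbb EZ(Y-H))^2=(1-\delta)^2t$. ■

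### 5.2 Convexity Across the Valley

**Lemma 4** *There are $A,c_1,d_1>0$ such that, for each $\kappa\in\mathcal I$ and all large $k$, with high probability*

$$\langle v,\nabla^2Q(w)v\rangle\ge c_1\|v\|^2\qquad\text{whenever }v\in\mathcal K,\ \|w-u_{k+1}\|\le d_1.$$

**Proof** Let $\rho''$, $\sigma$, $\sigma'$ and $\sigma''$ denote the vectors obtained by evaluating these functions as in (7). For $v\perp\mathbf 1$,

$$\langle v,\nabla^2Q(w)v\rangle=\langle v,\rho''v\rangle+A\langle\sigma',v\rangle^2+A\bar\sigma\langle v,\sigma''v\rangle.$$

Call a unit vector $v$ *bad* if, for some $w$ in the ball,

$$\langle v,\rho''v\rangle\le2c_1\qquad\text{and}\qquad|\langle\sigma',v\rangle|\le c_1.$$

It suffices to show that $\mathcal K$ contains no bad vector when $c_1$ and $d_1$ are small. Indeed $\rho''>-1$, so with $A=2/c_1^2$ the first two terms then sum to at least $2c_1$ on unit vectors of $\mathcal K$. The third is at most $CA(d_1+o(1))$ in size, and this is below $c_1$ after a further decrease of $d_1$.

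*Conditioning.* Let $\mathcal E$ be the span of $e_0,\dots,e_k$ and $\mathcal Z$ the span of $z_0,\dots,z_k$. Condition on $w_*$, $\zeta$ and the products in (10) up to step $k$. The block of $X$ that maps $\mathcal E^\perp$ to $\mathcal Z^\perp$ retains its original Gaussian law (Bolthausen, 2014).

Write $v=v_{\mathcal E}+v_\perp$, where $v_{\mathcal E}=\sum_j\beta_je_j$ and $v_\perp\perp\mathcal E$. If $Xv=0$, then (10) gives

$$\langle\xi_j+e_j,v\rangle=0\qquad(0\le j\le k).\tag{14}$$

Moreover $X\mathcal E\subseteq\mathcal Z$, so $v_\perp$ lies in the kernel of the Gaussian block.

We use Gordon's comparison theorem in the following form (Gordon, 1988; Thrampoulidis et al., 2015). The probability that the kernel of a standard Gaussian matrix meets a compact set $\mathcal U$ is at most

$$2\Pr\Big(\min_{x\in\mathcal U}\ \|g'\|\,\|x\|+\langle g,x\rangle\le0\Big),$$

where $g$ and $g'$ are independent standard normal vectors in its domain and range. Apply this conditionally to the set of all $v_\perp$ for which $v$ is bad, orthogonal to $\mathbf 1$ and satisfies (14). Here $\|g'\|^2\to\delta$, and we may take $g$ to be standard normal on all of $\mathbb R^N$. Put $\xi_\perp=g/\sqrt\delta$. It remains to show that, with high probability, no such $v$ satisfies

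$$-\langle\xi_\perp,v_\perp\rangle\ge(1-o(1))\|v_\perp\|.\tag{15}$$

*A test vector.* Suppose one does, and set

$$\xi=\sum_j\beta_j\xi_j+\|v_\perp\|\,\xi_\perp,\qquad\lambda=\frac{\langle e_k,v\rangle}{\delta t},\qquad h=-\xi+\lambda\big(r_k-b(r_k)\big).$$

By (14), (15) and the independence of $\xi_\perp$ from $\mathcal E$, we have $-\langle\xi,v\rangle\ge1-o(1)$. Furthermore,

$$r_k-b(r_k)=(\xi_k+e_k)+(u_k-u_{k+1})+\kappa\mathbf 1-(b-\eta)(r_k),$$

and $(b-\eta)(r_k)$ is within $Cd_1+o(1)$ of $\sigma'$. Therefore

$$\langle h,v\rangle\ge1-C(c_1+d_1)-o_k.\tag{16}$$

For fixed $k$ the coefficients $\beta_j$ are bounded, because the $E_j$ are linearly independent. State evolution thus applies uniformly in $v$. By (11), the entries of $\xi$ are asymptotically normal with variance $1/\delta$, and have covariance $\lambda t$ with those of $\xi_k$. Put $\omega=\delta t\lambda^2$, so that $\omega\le1+o(1)$. Jointly with $(w_*,r_k)$, the entries of $h$ are then asymptotically distributed as

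$$\sqrt{(1-\omega)/\delta}\;Z'+\lambda(W-b(Y)),\tag{17}$$

where $Z'$ is standard normal and independent of $(W,Y)$.

Let $D=\operatorname{diag}(1+\rho'')$, and take a small $\theta>0$. At $w=u_{k+1}$, equation (17) shows that $\langle h,(D-\theta)^{-1}h\rangle$ equals, up to $o(1)$,

$$\frac{1-\omega}{\delta}\,\mathbb E\frac{\eta'}{1-\theta\eta'}+\frac{\omega}{\delta t}\,\mathbb E\frac{\eta'(W-b)^2}{1-\theta\eta'}\ \le\ 1+q\theta+C\theta^2.$$

Both parts of (6) are used here. For other $w$ in the ball the value changes by at most $\varpi(d_1)+o(1)$, where $\varpi(d_1)\to0$ as $d_1\to0$, independently of $k$. To see this, truncate $h$: the entries of $(D-\theta)^{-1}$ are bounded Lipschitz functions of $(\bar w,w^i)$, and the squares of the variables (17) are uniformly integrable.

Completing the square and using (16),

$$\begin{aligned}
1+2c_1\ge\langle v,Dv\rangle&\ge\theta+2\langle h,v\rangle-\langle h,(D-\theta)^{-1}h\rangle\\
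&\ge1+(1-q)\theta-C\theta^2-C(c_1+d_1)-\varpi(d_1)-o_k.
\end{aligned}$$

This is false if $\theta$, and then $c_1$ and $d_1$, are small and $k$ is large. All constants are uniform on the compact interval $\mathcal I$. ■

### 5.3 Estimates Along the Valley

From now on $A$ is fixed as in Lemma 4.

**Lemma 5** *There are $d_0,c,C>0$ with the following property. For every $\epsilon_0\in(0,1)$, with high probability there is a continuous curve $\gamma:\mathcal I\to S$ such that*

$$\overline{\gamma(\kappa)}=\kappa,\qquad\|\gamma(\kappa)-w_*\|^2\le\delta t(\kappa)+\epsilon_0,\qquad|Q(\gamma(\kappa))|\le\epsilon_0.$$

*Moreover, write $d(w)=\|w-\gamma(\bar w)\|$ and $\mathcal T=\{w:\bar w\in\mathcal I,\ d(w)\le d_0\}$. Then on $\mathcal T$, for any choice of $f$,*

$$Q\ge cd^2-C(\ell+\epsilon_0),\tag{18}$$

$$\|P\nabla R\|\ge cd-C(\ell+\epsilon_0),\qquad\|P\nabla Q\|\le Cd+\epsilon_0,\qquad\|\nabla R\|\ge c.\tag{19}$$

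*For $\bar w\in[\kappa_2,\kappa_0+1]$, inequality (18) holds on any given bounded set, with no restriction on $d$.*

**Proof** Take a fine grid in $\mathcal I$ and a large $k$. Project each $u_{k+1}$ onto its slice of $S$, which moves it by $o_k$, and interpolate linearly. Lemma 3 gives the stated properties of $\gamma$, together with $\|P\nabla Q(\gamma)\|\le\epsilon_0$.

The last two bounds in (19) follow for small $d_0\le d_1/2$, because $\nabla Q$ is Lipschitz and $\nabla R-\nabla Q$ is a multiple of $\mathbf 1$.

Next write $w-\gamma(\bar w)=v+v'$ with $v\in\mathcal K$ and $v'\perp\mathcal K$. Since $v'\perp\mathbf 1$, we have $\|v'\|\le C\ell$. Lemma 4 applies on the segment from $\gamma$ to $\gamma+v$. It gives

$$Q(\gamma+v)\ge\tfrac12c_1\|v\|^2-C\epsilon_0,\qquad\langle\nabla Q(\gamma+v),v\rangle\ge c_1\|v\|^2-\epsilon_0\|v\|.$$

Adding $v'$ changes $Q$ and $\nabla Q$ by at most $C\ell$. Also $\langle\nabla Q,v\rangle=\langle P\nabla R,v\rangle$. This proves (18) and the first bound in (19).

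For $\bar w\ge\kappa_2$ the restriction of $Q$ to each hyperplane of constant $\bar w$ is a strongly convex quadratic, so no restriction on $d$ is needed. ■

## 6. Global Convergence of the Learning Algorithm

In this section the main result is proved.

**Theorem 6** *For every $\epsilon>0$ there are a metric of the form (8) and a starting point $a\mathbf 1$, specified by scalar functions and constants that depend only on the prior, $\delta$ and $\epsilon$, with the following property. With high probability the solution $w(\tau)$ of (2) converges to a point $w_\infty\in S$ with*

$$\boxed{\|w_\infty-w_*\|^2\le\delta\,t_{\rm geo}+\epsilon.}$$

*Along the solution the eigenvalues of $G_w$ lie in $[1,C]$, and $\|w(\tau)-w_\infty\|\le Ce^{-c\tau}$.*

**Proof** If $t_{\rm geo}=t_L$, take $U=0$ and $a=0$. The error is then $\|Pw_*\|^2\to\delta t_L$. Otherwise use the construction of Section 4, with $t_1$ close to $t_{\rm geo}$. We work on the event of Lemma 5.

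*Step 1: the functions $f$ and $\Theta$.* Let $\epsilon_1$ and $F$ be small. Let $C_*$ be the constant in Step 3, which does not depend on $f$. We require $|f|\le2F$ everywhere, $f=F$ at both ends of $\mathcal I$, and

$$f\le F^3\ \text{ on }[\kappa_0-\tfrac12,\kappa_0+\tfrac12],\qquad f>0\ \text{ on }[\kappa_1+\epsilon_1,\kappa_0+1],\qquad|f'|>C_*f\ \text{ on }\mathcal I.\tag{20}$$

To obtain such a function, take a smooth $\chi$ on $\mathcal I$ that equals $1$ at both ends, is positive on $[\kappa_1+\epsilon_1,\kappa_0+1]$, and has a negative minimum as its only critical point. Put $f=F(e^{B\chi}-1)/(e^B-1)$ with $B$ large, and extend it smoothly. The last condition in (20) is automatic where $f<0$. Elsewhere $|\chi'|$ is bounded below and $|f'|>B|\chi'|f$.

Choose $\nu>0$ with $f>4\nu$ on $[\kappa_1+\epsilon_1,\kappa_0+1]$. Let $\Theta$ vanish on $(-\infty,0]$, with $0\le\Theta'\le\Lambda$ and $\Theta'=\Lambda$ on $[\nu,\infty)$. The constant $\Lambda$ is chosen last.

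*Step 2: entering the tube $\mathcal T$.* The Euclidean flow from $w_0$ is

$$w(\tau)=w_P-e^{-\tau X^TX}\Delta,\qquad\Delta=(I-P)(w_*-w_0),\quad w_P=w_0+\Delta.$$

Here $\|\Delta\|^2\to\delta(V+a^2)$ and $\bar w_P\to\kappa_0$. Along this flow $\bar w\ge a\|P\mathbf 1\|^2-\|w_*\|\ge\kappa_2$. In that range, substituting the linear denoiser into (7) gives

$$Q(w)=\frac{1-\delta}{2\delta}\Big(\|w-w_0\|^2-\delta(V+a^2)-\frac{(\bar w-\kappa_0)^2}{1-\delta}\Big).$$

Thus $R(w_0)<0$ for small $F$, while $R(w_P)\to f(\kappa_0)>0$. The solution of (2) therefore coincides with the Euclidean flow up to a finite first time at which $R=0$.

Since $(1-x)^2\le1-x^2$ on $[0,1]$, we have $\|w-w_0\|^2\le\|\Delta\|^2-\|w-w_P\|^2$. At the first zero of $R$ it follows that

$$c\|w-w_P\|^2\le f(\bar w)+o(1).$$

The bound $f\le2F$ gives $|\bar w-\kappa_0|\le1/2$, and then (20) gives $\ell\le CF^{3/2}$. By the last part of Lemma 5, $cd^2\le C(\ell+\epsilon_0)$. For small $F$ and $\epsilon_0$ the solution is now in the interior of $\mathcal T$. The bound $\ell\le CF^{3/2}$ persists, because the loss never increases.

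*Step 3: the loss gradient is never normal to the barrier.* We claim that there is $\vartheta>0$ such that, if $\epsilon_0$ is small, the angle between $\nabla R$ and $-\nabla\mathcal L$ is at least $\vartheta$ at every point of $\mathcal T$ with $R\ge0$ and $0<\ell\le CF^{3/2}$.

Suppose the angle is smaller. Write $o$ for terms that vanish with $\vartheta+\epsilon_0$ when $f$ is fixed. Since $P\nabla\mathcal L=0$, we have $\|P\nabla R\|=o$. By (19), and since $\nabla R=\nabla Q+f'\mathbf 1$,

$$d\le C\ell+o,\qquad|f'(\bar w)|\,\|P\mathbf 1\|\le\|P\nabla Q\|+o\le C\ell+o.$$

The vector $w-\gamma(\bar w)$ is orthogonal to $\mathbf 1$, and its inner product with $\nabla\mathcal L$ is $\ell^2$. Consequently

$$-f(\bar w)\le Q(w)\le\langle\nabla R(w),w-\gamma(\bar w)\rangle+Cd^2+o\le-\frac{\|\nabla R\|}{\|\nabla\mathcal L\|}\ell^2+C\ell^2+o\le-c\ell+o,$$

provided $F$ is small. Combining these bounds gives $|f'|\le C_*f+o$ at $\bar w$, with $C_*$ independent of $f$. By (20), however, $|f'|-C_*f$ has a positive minimum on $\mathcal I$. This proves the claim.

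*Step 4: the solution stays in the tube.* From (8),

$$\dot R=-\frac{\langle\nabla R,\nabla\mathcal L\rangle}{1+\|\nabla U\|^2},\qquad-\dot{\mathcal L}\ge\|\nabla\mathcal L\|^2\sin^2\angle(\nabla R,\nabla\mathcal L).$$

Suppose the solution is in $\mathcal T$, with $R\ge\nu$ and $\dot R>0$. Then the angle of Step 3 lies in $[\vartheta,\pi/2]$. Hence

$$\dot R\le C\ell/\Lambda^2,\qquad-\dot\ell\ge c\,\ell\sin^2\vartheta.$$

The total increase of $R$ above $\nu$ is therefore at most $C/(\Lambda\sin\vartheta)^2$. Choose $\Lambda$ to make this less than $\nu$. While the solution remains in $\mathcal T$, (18) now gives

$$cd^2+f(\bar w)\le2\nu+C(\ell+\epsilon_0)<F.\tag{21}$$

So $\bar w$ cannot reach an end of $\mathcal I$, and $cd^2<3F$ prevents $d$ from reaching $d_0$. The solution never leaves $\mathcal T$.

*Step 5: the limit.* The solution is bounded, so the eigenvalues of $G_w$ lie in $[1,C]$, where $C$ may now depend on $f$ and $\Lambda$. Hence $\dot\ell\le-c\ell$ and $\|\dot w\|\le C\ell$, which gives exponential convergence to a point $w_\infty\in S$.

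At that point (21) gives $f(\bar w_\infty)<4\nu$ for small $\epsilon_0$. Thus $\bar w_\infty<\kappa_1+\epsilon_1$, and

$$\|w_\infty-w_*\|\le\sqrt{\delta\,t(\kappa_1+\epsilon_1)+\epsilon_0}+\sqrt{3F/c},$$

with $c$ as in (18). The right side is as close to $\sqrt{\delta t_{\rm geo}}$ as desired. ■

**Corollary 7** *For the metric of Theorem 6 there are $T,s_0>0$, independent of $N$, with the following property. For each $s\in(0,s_0]$ and all large $N$, algorithm (1) has error at most $\delta t_{\rm geo}+2\epsilon$ after $\lceil Tn/s\rceil$ steps, with probability at least $1-\epsilon$. The same holds if $\exp_w(v)$ is replaced by $w+v$, in which case each step costs $O(N)$.*

**Proof** Choose $T$ so that $w(T)$ is close to $w_\infty$, and stop the algorithm if it leaves the unit neighbourhood of the solution of (2).

With high probability $\|x_i\|^2\le C/n$ for all $i$. Given the past, the tangent vector $v$ in (1) then has mean $-(s/n)G^{-1}\nabla\mathcal L$, and satisfies $\|v\|\le Cs$ and $\mathbb E\|v\|^2\le Cs^2/n$. The geodesic equation of (8) is

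$$\ddot w=-\frac{\langle\dot w,\nabla^2U\,\dot w\rangle}{1+\|\nabla U\|^2}\nabla U,$$

so $\|\exp_w(v)-w-v\|\le C\|v\|^2$.

Over the whole run, the sum of these remainders has mean at most $CTs$, and the martingale part has mean square at most $CTs$. The vector field in (2) is Lipschitz on bounded sets, uniformly in $N$. The inequalities of Doob and Gronwall give $\max_j\|w_j-w(js/n)\|=O(\sqrt s)$ in probability, uniformly in $N$. ■

## 7. Comparing Preferential Structures

In this section the error in Theorem 6 is compared with that of product metrics and with the optimum.

By a *product structure* we mean $G_w=\operatorname{diag}(\phi(w^i)^2)$, where $\phi$ is smooth and lies between two positive constants. These are the metrics of Mahony and Williamson (2001) with a common factor $\phi$ and bounded distortion. The function $\phi$ may be tuned freely to the prior.

**Theorem 8** *For every product structure, every starting point $a\mathbf 1$ and every $\epsilon>0$, the limit of (2) has error at least $\delta t_{\rm cvx}-\epsilon$ with high probability.*

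**Proof** Let $\psi''=\phi^2$ and $\psi'(a)=0$. Along (2) the vector $\psi'(w)$ stays in the row space of $X$. The limit therefore minimizes the strongly convex function $\overline{\psi(w)}$ on $S$.

The maps $\eta_\lambda=(\mathrm{id}+\lambda\psi')^{-1}$ are contractions. At all levels, $\mathbb E\eta_\lambda'-\delta$ is positive for a small $\lambda_0$ and negative for a large $\lambda_1$.

Let $t_a$ be a level at which no contraction is useful, and let $t_b$ be large. In the rectangle $[\lambda_0,\lambda_1]\times[t_a,t_b]$, the zero set of $\mathbb E\eta'_\lambda-\delta$ separates the two vertical sides. It therefore contains a connected set joining the two horizontal sides. On this set the slack is non-positive at $t_a$. It is positive at $t_b$, because $\eta_\lambda(a)=a$ and $\eta_\lambda'\le1-c$ imply

$$\mathbb E(\eta_\lambda-W)^2\le(1-c)\,\mathbb E[(\eta_\lambda-a)(Y-a)]+O(\sqrt t)=(1-c)\delta t+O(\sqrt t).$$

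Hence for some $\lambda$ and some $t\ge t_a$ we have $\mathbb E\eta_\lambda'=\delta$, zero slack, and $\mathbb E\eta_\lambda'^2<\delta$.

Run (9) with this denoiser and $\kappa=0$. As in the first paragraph of the proof of Lemma 3, $\|u_{k+1}-u_k\|$ and $\ell(u_{k+1})$ are $o_k$. Also $\lambda\psi'(u_{k+1})=X^Tz_k+o_k$. By strong convexity $u_{k+1}$ is within $o_k$ of the minimizer, whose error therefore tends to $\delta t\ge\delta t_a$. ■

Let $J(t)=\int p_t'(r)^2/p_t(r)\,dr$ be the Fisher information of the smoothed prior. We use the standard identities (see Guo et al., 2011)

$$\eta_B(r):=\mathbb E[W\mid Y=r]=r+t(\ln p_t)'(r),\qquad\eta_B'=\operatorname{Var}(W\mid Y)/t,$$

$$m=t-t^2J,\qquad m'=\mathbb E\eta_B'(Y)^2,\qquad J'=-\mathbb E(\ln p_t)''(Y)^2.$$

**Theorem 9** *One has $t_{\rm amp}\le t_{\rm geo}\le t_{\rm cvx}$. Furthermore:*

1. *If $t_{\rm cvx}>t_{\rm amp}$, then $t_{\rm geo}<t_{\rm cvx}$.*
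2. *If $t_{\rm amp}>0$ and $p_{t_{\rm amp}}$ is not log-concave, then $t_{\rm cvx}>t_{\rm amp}$.*
3. *One has $t_{\rm geo}=t_{\rm amp}$ provided that, for all $t>t_{\rm amp}$,*

$$(1-\delta)\,\frac{d}{dt}\frac1{J(t)}<1.\tag{22}$$

*At any level $t>t_{\rm amp}$, the inequality $m'(t)\le\delta$ implies (22).*

**Proof** A useful denoiser can exist only if $m(t)<\delta t$. Hence $t_{\rm amp}$ is at most each of the other two levels.

For $t>t_{\rm amp}$ define

$$\eta_\star(r)=r+\frac{1-\delta}{J(t)}(\ln p_t)'(r)=\alpha r+(1-\alpha)\eta_B(r),\qquad\alpha=\frac{\delta t-m}{t-m}\in(0,1).\tag{23}$$

Then $\mathbb E\eta_\star'=\delta$, and the mean square error is $m+\alpha^2(t-m)<\delta t$. So $\eta_\star$ is useful. The identity

$$\mathbb E\eta_\star'^2=\alpha\delta+(1-\alpha)\mathbb E[\eta_\star'\eta_B']$$

shows that the two conditions in (4) are equivalent for $\eta_\star$. The first can be written $\mathbb E(1-\eta_\star')^2<1-\delta$, which is (22). The second reads $\alpha m/t+(1-\alpha)m'<\delta$, and follows from $m'\le\delta$. This proves part 3.

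Now let $t>t_{\rm amp}$, and suppose a contraction $\eta$ has $\mathbb E\eta'=\delta$ and non-negative slack. Then $\mathbb E\eta'^2\le\delta$ and $\mathbb E[\eta'\eta_B']\le m/t<\delta$. It follows that $\mathbb E[\eta'\eta_\star']<\delta$. Hence $(1-\theta)\eta+\theta\eta_\star$ is useful and stable for small $\theta>0$. This proves $t_{\rm geo}\le t_{\rm cvx}$.

If $t_{\rm cvx}>0$, a contraction with $\mathbb E\eta'=\delta$ and non-negative slack also exists at $t_{\rm cvx}$ itself. This follows from the Arzelà–Ascoli theorem and the identity $\mathbb E\eta'=\mathbb E[Z\eta]/\sqrt t$. There are two cases.

- If $t_{\rm cvx}>t_{\rm amp}$, the preceding argument gives a useful and stable denoiser at $t_{\rm cvx}$. After rescaling it remains so at nearby levels. This proves part 1.
- If $t_{\rm cvx}=t_{\rm amp}$, the contraction has error at most $\delta t=m(t)$, and so equals $\eta_B$. Then $\eta_B'\le1$, which says that $p_t$ is log-concave. This proves part 2. ■

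**Remark 10** *Suppose (22) holds for all $t>0$. The function $\delta t-m(t)$ has the sign of $t-(1-\delta)/J(t)$, which is strictly increasing. It is therefore negative below $t_{\rm amp}$ and positive above. With Gaussian label noise of variance $\varsigma$, the limiting Bayes risk is $m(t)$ for a root of $\delta t-m(t)=\delta\varsigma$, for almost every $\varsigma$ (Reeves and Pfister, 2019; Barbier et al., 2019). All these roots tend to $t_{\rm amp}$ as $\varsigma\to0$. Theorem 6 thus attains the Bayes risk in the limit of vanishing noise, a benchmark that involves no computational restriction.*

## 8. Examples

In this section the results are applied to two kinds of prior.

### 8.1 Smooth Priors That Are Not Log-Concave

Let $W$ have a compactly supported $C^2$ density $p$ that is not log-concave, with

$$\int\Big(\frac{p'^4}{p^3}+\frac{p''^2}{p}\Big)<\infty.$$

A mixture of two separated smooth bumps is an example.

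The ratios $p_t'/p_t$ and $p_t''/p_t$ are conditional expectations of $p'/p$ and $p''/p$, so $J$ and $J'$ are bounded. Also $J\ge1/(V+t)$, and $(1/J)'\to1$ as $t\to\infty$. Hence $(1/J)'$ is bounded, and (22) holds at all levels once $\delta$ is close to one.

Since $J$ is bounded, $t_{\rm amp}>0$. Since $t_{\rm amp}\le t_L\to0$ as $\delta\to1$, the density $p_{t_{\rm amp}}$ is not log-concave for $\delta$ close to one. For all such $\delta$, the metric (8) attains the Bayes risk of Remark 10, and every product structure misses it by a fixed amount.

### 8.2 The Prior of the EG Algorithm

Mahony and Williamson associate EG with the improper density $1/w$. Consider a proper, sparse version. Before centring, $W$ is zero with probability $1-\mu$, and otherwise has density $1/(w\ln M)$ on $[1/M,1]$. Vanishing error is impossible for $\delta<\mu$, even if the support is revealed. Put

$$\delta_c(\mu)=\min_{\lambda}\ (1-\mu)\,\mathbb E(Z-\lambda)_+^2+\mu\,\mathbb E(\lambda-Z)_+^2.$$

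As $\mu\to0$, one has $\delta_c(\mu)\sim2\mu\ln(1/\mu)$.

**Corollary 11** *If $\delta>\mu$ and $M$ is large, then $t_{\rm geo}=0$, so metrics of the form (8) achieve arbitrarily small error. If $\delta<\delta_c(\mu)$, then $t_{\rm cvx}>0$ for every $M$, so product structures do not.*

**Proof** For the first assertion we show that $\limsup_{M\to\infty}\sup_tm'(t)\le\mu$. For large $M$ this gives $m'<\delta$ and $m(t)<\delta t$ at all levels, and Theorem 9 applies.

Let $t$ depend on $M$ in any way, and put $L=\ln M$. Rescale so that the noise has unit variance. The non-zero part of $W$ then has density $1/(wL)$ on some interval, and $m'=\mathbb E\operatorname{Var}(W\mid Y)^2$. Since $\operatorname{Var}(W\mid Y)\le\mathbb E[Z^2\mid Y]$, the integrands are uniformly integrable. Let $\varphi$ be the standard normal density. Outside an event of probability $O(\ln L/L)$, one of two cases occurs.

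In the first case $W\le1$. Then $Y$ is bounded in probability, and

$$\mathbb E[W^2\mid Y=r]\le\frac{\mu\int_0^\infty w\,\varphi(r-w)\,dw}{(1-\mu)\varphi(r)L}\to0.$$

In the second case, which has probability at most $\mu$, one has $|Z|\le L/2$ and $W\ge2L$, and $W$ is at least $L$ from both ends of the interval. Given $Y=r$, the density of $Z$ is proportional to $\varphi(z)\,r/(r-z)$ on $|z|\le L/2$. With this normalization it is at most $2\varphi(z)$ for $z\le r/2$. The region $z>r/2$, which includes the atom, contributes at most

$$(rL/\mu)\sup_{z\ge r/2}(1+z^2)\varphi(z)\to0$$

to the mass and to the second moment. By dominated convergence $\mathbb E[Z^2\mid Y]\to1$. Together the two cases give the required bound.

For the second assertion, let $\eta$ be a contraction. Then $r-\eta(r)$ is non-decreasing. Call its value at $r=1/(2M)$ the number $\lambda\sqrt t$. On the event $\sqrt t\,|Z|<1/(2M)$, the squared error is at least $t(Z-\lambda)_+^2$ if $W=0$, and at least $t(\lambda-Z)_+^2$ otherwise. Every contraction therefore has error at least $(\delta_c(\mu)-o(1))t$ as $t\to0$. None is useful at small levels. ■

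## 9. Conclusions

A Riemannian metric can carry enough prior knowledge to make gradient descent on the plain squared loss optimal in cases where convex regularization is not. The metric needed is a rank-one modification of the Euclidean one, and the algorithm uses a number of passes that does not grow with the dimension. When (22) holds, the prior enters through the score of its Gaussian smoothing, as in (23). The rule $\det G_w=\phi(w)^2$ proposed by Mahony and Williamson for a prior density $\phi$ can be imposed as well, since multiplying a metric by a smooth positive function changes only the speed of (2).

Several questions remain. When (22) fails, Theorem 9 still gives a strict improvement whenever $t_{\rm cvx}>t_{\rm amp}$, but we have not shown that $t_{\rm geo}=t_{\rm amp}$. The constants in Theorem 6 depend on $\epsilon$, and the proof makes no attempt to keep them moderate. Extensions to noisy labels and correlated inputs are also open.
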